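# The First-Order Non-Coherence Penalty of Memoryless Rayleigh Fading Networks at Low SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a single fading link, receiver channel state information (CSI) does not change the capacity to first order in the signal-to-noise ratio (SNR). We show that in networks it can change it by an unbounded factor. We consider a source and $N$ other single-antenna nodes, one of them the destination, with memoryless Rayleigh fading, average power constraints, and arbitrary relaying, interaction and feedback. The gains out of the source sum to one, and all other gains are at most $\rho$. We give a single-letter upper bound on the slope of the non-coherent capacity at zero SNR. It is nearly attained when the $N$ nodes are joined pairwise by links of gain $\rho$ and $\ln\rho\gg\ln N$. In that case, with equal source gains and $\ln\rho\ll N$, the slope is asymptotic to $\sqrt{\ln\rho/(2N)}$, whereas it tends to one with receiver CSI. A fixed fraction of the array gain requires $\rho$ exponential in $N$, and we find the exponent. Finally, we prove a bound for every cut in which the gains to different receivers add in quadrature, up to a factor logarithmic in $N$ and in the range of the gains.**

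## I. INTRODUCTION

At low SNR, a receiver that does not know the fading achieves the same capacity per unit energy as one that does [2]–[4]. The cost of non-coherence appears only in the sub-linear term [6]. For the memoryless Rayleigh channel [5], Rezki, Haccoun and Gagnon [1] analyzed on-off keying with non-zero mass point $x_1$ and obtained a relative penalty whose first term is $\ln(1+x_1^2)/x_1^2$. This penalty vanishes because the pulses become ever stronger and rarer as the SNR decreases. With such pulses, $N$ co-located receive antennas provide the full array gain $N$ without CSI [4].

When the antennas belong to different nodes, rare pulses create a difficulty: the nodes must spend energy to combine their observations, and they do not know which observations matter. Fawaz and Médard [7] studied the non-coherent wideband relay channel and asked whether virtual multiple-antenna gains can be achieved in this regime. A square-root loss is known for co-located antennas when the bandwidth grows polynomially with $N$ [8], but it disappears with unlimited bandwidth. The cut-set bound [9] therefore shows no first-order penalty in a network. The sharper bounds of [10]–[12] treat one relay with no link back from the destination. Communication lower bounds for distributed sparse estimation [14], [15] capture a related difficulty, but there the signal does not come from an arbitrary channel code.

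This paper treats memoryless Rayleigh networks with any number of nodes and no restriction on bandwidth, peak power or strategy. Its contributions are:

1) A single-letter upper bound on the capacity slope, and a lower bound of the same form when the receiving nodes are fully connected by equal, strong links (Theorem 1).
2) The asymptotic first-order penalty of these fully connected networks (Theorem 2). With equal source gains, non-coherence can multiply the energy per bit by a factor of order $\sqrt{N/\ln N}$.
3) A bound for every cut in which sums of gains are replaced by Euclidean norms, at the price of a logarithmic factor. It is tight up to that factor when both sides of the cut have strong internal links (Theorem 3).

Section II defines the model, and Section III bounds the information that crosses a cut. Section IV derives the capacity results, Section V discusses them, and Section VI concludes.

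## II. CHANNEL MODEL

The nodes are $0,1,\dots,N$, with $N\ge2$. In slot $l=1,\dots,n$, node $j$ receives

$$r_j(l)=\sum_{k\ne j}\sqrt{\gamma_{kj}}\,h_{kj}(l)s_k(l)+w_j(l). \tag{1}$$

The gains $\gamma_{kj}\ge0$ are fixed and known. All $h_{kj}(l)$ and $w_j(l)$ are independent $\mathcal{CN}(0,1)$ variables, unknown to the nodes. Node $0$ holds a message $W$, uniform on $M$ values, and node $N$ forms an estimate $\hat W$. Each input $s_k(l)$ is an arbitrary randomized function of what node $k$ received before slot $l$, and of $W$ if $k=0$. Every node satisfies $\sum_lE|s_k(l)|^2\le na$. Unequal powers can be absorbed into the gains.

Let $C(a)$ be the capacity in nats per slot. Padding a code with idle slots shows that $C(a)/a$ is non-increasing, so the slope at zero SNR is

$$\dot C=\lim_{a\to0}\frac{C(a)}a=\sup_{a>0}\frac{C(a)}a. \tag{2}$$

The minimum energy budget per node and per nat is $1/\dot C$. We write $\dot C_{\rm coh}$ for the slope when each node knows the fading on its incoming links. We use the known fact that a single link of gain $\gamma$ has non-coherent slope $\gamma$ [3], [5].

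A *cut* is a set $\Omega$ of nodes that contains $0$ but not $N$. For $k\in\Omega$, let $\gamma_k=(\gamma_{kj})_{j\notin\Omega}$. The cut-set bound [9] reads

$$\dot C\le\dot C_{\rm coh}\le\Gamma:=\sum_{k\in\Omega}\sum_{j\notin\Omega}\gamma_{kj}. \tag{3}$$

Let $\xi_1,\xi_2,\dots$ be independent with the unit exponential law $\mu$. For $t\in[0,\infty)^m$, let $P_t$ be the law of the received energies $Y_j=(1+t_j)\xi_j$, and let $E_t$ be its expectation. Define the log-likelihood ratios

$$\lambda_{t,j}(y)=\frac{t_jy_j}{1+t_j}-\ln(1+t_j),\qquad \Lambda_t=\sum_j\lambda_{t,j},$$

and the sum with its largest term removed,

$$\Lambda_t^-=\Lambda_t-\max_j\lambda_{t,j}=\min_k\sum_{j\ne k}\lambda_{t,j}.$$

Under $P_t$ we have $\lambda_{t,j}=t_j\xi_j-\ln(1+t_j)$. With $d(x)=x-\ln(1+x)$ and $\|\cdot\|$ the Euclidean norm,

$$D(t):=E_t\Lambda_t=\sum_jd(t_j)\le\min\Big\{\sum_jt_j,\ \frac{\|t\|^2}2\Big\},\qquad E\max_jt_j\xi_j\le\sqrt2\,\|t\|. \tag{4}$$

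The last bound follows from $E\xi_j^2=2$. Constants in $O(\cdot)$ are absolute.

## III. THE MUTUAL INFORMATION ACROSS A CUT

Our converse compares the network with a fictitious one in which each receiver, taken alone, sees pure noise, but the noises are occasionally dependent in a way that imitates a pulse. Lemma 1 controls the effect of this dependence uniformly in the number of slots. It is a many-function reverse hypercontractive inequality in the spirit of [13]. Reverse hypercontractivity was applied to relay converses in [11].

*Lemma 1:* Let $m\le N$ and $0<\epsilon\le1/2$, and put $s=1/(1+\epsilon)$ and $p=\epsilon/(6N)$. Let $\nu$ be a probability measure on $[0,\infty)^m$ with all marginals equal to $\mu$, and let $R=(1-p)\mu^{\otimes m}+p\nu$. For non-negative measurable functions $K_j$ of $y_j=(y_j(1),\dots,y_j(n))$,

$$\int\prod_{j=1}^mK_j(y_j)\,dR^{\otimes n}\ \ge\ \prod_{j=1}^m\Big(\int K_j^s\,d\mu^{\otimes n}\Big)^{1/s}. \tag{5}$$

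*Proof:* Let $n=1$. By monotone convergence and scaling, we may assume that $K_j$ is bounded and $\int K_j\,d\mu=1$. Put $\zeta_j=\sqrt{K_j}-1$, $H_j=\int\zeta_j^2d\mu$ and $H=\sum_jH_j$. Then $\int\zeta_j\,d\mu=-H_j/2$. We claim that, pointwise,

$$\prod_jK_j\ge1+\sum_j(2\zeta_j-2N\zeta_j^2).$$

If all $\zeta_j\ge-1/2$, this follows from $\prod_jK_j\ge1+\sum_j\ln K_j$ and $\ln(1+\zeta)\ge\zeta-\zeta^2$. Otherwise one summand is at most $-1-N/2$ and each of the others is at most $1/(2N)$, so the right side is negative.

It follows that $\int\prod_jK_j\,d\nu\ge\max\{0,1-3NH\}$, and hence

$$\int\prod_jK_j\,dR\ge1-p\min\{1,3NH\}\ge1-\tfrac12\min\{1,\epsilon H\}\ge e^{-\epsilon H}.$$

By Hölder's inequality, $\int K_j^s\,d\mu\le(\int\sqrt{K_j}\,d\mu)^{2-2s}\le e^{-(1-s)H_j}$. Since $(1-s)/s=\epsilon$, this proves (5) for $n=1$. For general $n$, apply this case to the last slot, and then apply the induction hypothesis to the functions $(\int K_j^s\,d\mu(y_j(n)))^{1/s}$. ■

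Fix a cut $\Omega$, and let $m$ be the number of nodes outside it. Given countably many vectors $v_i\in[0,\infty)^m$ with probabilities $\alpha_i$, and $p=\epsilon/(6N)$, define

$$\psi(y)=1-p+p\sum_i\alpha_ie^{\Lambda^-_{v_i}(y)},\qquad \phi(t)=E_t[\Lambda_t-\ln\psi]. \tag{6}$$

*Lemma 2:* Let $0<\epsilon,\delta\le1/2$, and suppose that $\gamma_{jk}\le\rho$ for all $j\notin\Omega$ and all $k$. Suppose that numbers $\eta_k\ge0$ satisfy

$$\min\{D(t),\phi(t)\}\le\sum_{k\in\Omega}\eta_ku_k\quad\text{whenever } t=\sum_{k\in\Omega}u_k\gamma_k,\ u_k\ge0. \tag{7}$$

Then

$$(1-\epsilon)\dot C\le\frac{\sum_k\eta_k+\epsilon\Gamma}{1-\delta}+\frac{\epsilon N^3\rho}{\delta}. \tag{8}$$

*Proof:* Fix a code.

*Step 1: a public transcript.* For $j\notin\Omega$ and $k\ne j$, reveal to all nodes

$$T_{jk}(l)=\sqrt{\gamma_{jk}}\,h_{jk}(l)s_j(l)+w_{jk}(l),$$

with independent noises of variance $\delta/N$. Give each $j\notin\Omega$, privately, the sum of the signals arriving from $\Omega$ plus noise of variance $1-\delta$. The outputs (1) can be simulated from these signals, the fading inside $\Omega$, and additional independent noise. The code therefore runs unchanged.

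Let $Y_j(l)$ be the energy of the private signal divided by $1-\delta$. Given the past and the current inputs, $Y(l)$ has law $P_{t(l)}$, where

$$t(l)=\sum_{k\in\Omega}u_k(l)\gamma_k,\qquad u_k(l)=\frac{|s_k(l)|^2}{1-\delta}.$$

The phases of the private signals are uniform and independent of everything else. Let $\Theta$ collect these phases, the random seeds of the nodes, the fading inside $\Omega$ and the additional noise. It is independent of $W$. We condition on $\Theta$ throughout and average over it at the end. Then $t(l)$ is a function of $W$ and the past of $T$. For $j\notin\Omega$, the input $s_j(l)$ is a function of the pasts of $Y_j$ and $T$.

Let $\Pi=(T,\hat W)$. Let $Q$ be the law under which $T$ is pure noise and $\hat W$ is independent and uniform. Write $P_0$ also for the pure-noise law on any set of slots. Given $W=w$, the density of $(Y,\Pi)$ with respect to $P_0\otimes Q$ is

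$$K(y,\pi)\exp\Big(\sum_l\Lambda_{t(l)}(y(l))\Big),\qquad K(y,\pi)=\prod_{j\notin\Omega}K_j(y_j,\pi). \tag{9}$$

Here $K_j$ is the product over $k$ and $l$ of the likelihood ratios of $T_{jk}(l)$ given $s_j(l)$. For $j=N$ it also includes $M$ times the indicator that $\hat W$ is the decoder's output. This is the rectangle property of interactive protocols, used for example in [15].

The function $K$ does not depend on $w$, and $\int K(y,\pi)\,dQ(\pi)=1$ for every $y$. The log-likelihood ratio of $T_{jk}(l)$ has conditional mean $d(N\gamma_{jk}|s_j(l)|^2/\delta)$. There are at most $N^2$ pairs $(j,k)$, so

$$E\ln K(Y,\Pi)\le N^3\rho\,na/\delta+\ln M. \tag{10}$$

Both $\ln K$ and the $\Lambda_{t(l)}$ are integrable because the mean energies are finite.

*Step 2: the fictitious network.* Let $\nu_0$ have density $\sum_i\alpha_ie^{\Lambda_{v_i}^-}$ with respect to $\mu^{\otimes m}$. Since $e^{\Lambda_v^-}\le\prod_{j\ne k}e^{\lambda_{v,j}}$ for every $k$, each marginal $\nu_{0,k}$ is at most $\mu$. Let $\sigma\le1$ be the mass of $\nu_0$. If $\sigma<1$, add to $\nu_0$ the measure $(1-\sigma)^{1-m}\bigotimes_k(\mu-\nu_{0,k})$. In either case we obtain a probability measure $\nu\ge\nu_0$ with marginals $\mu$.

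The measure $R$ of Lemma 1 then satisfies $R\ge\psi\,\mu^{\otimes m}$. The function $f^*(\pi)=\int K(y,\pi)\,dR^{\otimes n}(y)$ is a probability density with respect to $Q$. If $f(\pi|w)$ is the true conditional density of $\Pi$, then

$$I(W;\Pi)\le E\ln\frac{f(\Pi|W)}{f^*(\Pi)}. \tag{11}$$

*Step 3: comparison.* Fix $(w,\pi)$, which fixes every $t(l)$. Let $A=\{l:\phi(t(l))<D(t(l))\}$. Apply Lemma 1 to the slots outside $A$, and use $R\ge\psi\,\mu^{\otimes m}$ on the slots in $A$:

$$f^*(\pi)\ge\int\prod_{l\in A}\psi(y(l))\Big(\int K^s\,dP_0(y_{A^c})\Big)^{1/s}dP_0(y_A).$$

Let $q=q_1(y_A)\,q_2(y_{A^c}|y_A)$ be the density of $Y$ given $(W,\Pi)=(w,\pi)$, with respect to $P_0$. Jensen's inequality, applied to each of the two integrals, gives

$$\begin{aligned}\ln f^*(\pi)&\ge E_q\Big[\sum_{l\in A}\ln\psi(Y(l))+\ln K-\ln q_1-(1+\epsilon)\ln q_2\Big]\\&\ge E_q\Big[\sum_{l\in A}\ln\psi(Y(l))+\ln K-(1+\epsilon)\ln q\Big],\end{aligned}$$

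where we used $E_q\ln q_1\ge0$. By (9), $\ln q=\ln K+\sum_l\Lambda_{t(l)}-\ln f(\pi|w)$. Therefore

$$\ln\frac{f(\pi|w)}{f^*(\pi)}\le E_q\Big[\sum_l\Lambda_{t(l)}-\sum_{l\in A}\ln\psi(Y(l))\Big]+\epsilon E_q\ln q. \tag{12}$$

Now average over $(W,\Pi)$. Whether $l\in A$ depends only on $t(l)$, and $Y(l)$ has conditional law $P_{t(l)}$. The first term thus averages to $\sum_lE\min\{D(t(l)),\phi(t(l))\}$. Since $E\ln f(\Pi|W)\ge0$, the second averages to at most $\epsilon\,(E\ln K+\sum_lED(t(l)))$.

Averaging over $\Theta$ and using (4), (7) and (10), we obtain

$$I(W;\hat W)\le I(W;\Pi|\Theta)\le na\Big[\frac{\sum_k\eta_k+\epsilon\Gamma}{1-\delta}+\frac{\epsilon N^3\rho}\delta\Big]+\epsilon\ln M.$$

Fano's inequality gives (8). ■

## IV. NON-COHERENT CAPACITY AT LOW SNR

Call the network a *$(g,\rho)$-network* if the source gains $g_j=\gamma_{0j}$ sum to one and all other gains are at most $\rho$. Call it *complete* if, in addition, $\gamma_{kj}=\rho$ for all distinct $k,j\ge1$. Links back to the source may have any gain up to $\rho$. Put $L=\ln\rho$. The cut $\Omega=\{0\}$ gives $\dot C\le\dot C_{\rm coh}\le1$.

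### *A. A relation between the capacity and the relay gain*

For a pulse of energy $u$, write $\lambda_j$, $\Lambda$, $\Lambda^-$ and $D(u)$ for the quantities of Section II at $t=ug$. Define

$$G(u,\ell)=E_{ug}\min\Big\{\Lambda,\ \ell+\max_j\lambda_j\Big\}=D(u)-E_{ug}(\Lambda^--\ell)_+. \tag{13}$$

Theorem 1 shows that a pulse is worth about $G(u,\ln\rho)$ nats. It cannot deliver more than the evidence $\Lambda$ held by all nodes together. Nor can it deliver more than the evidence held by the best node, plus the logarithm of the number of candidate slots that a node can afford to report.

*Theorem 1:* There is an absolute constant $c_0$ with the following property. Let $N\ge2$, $L\ge1$, $\kappa=NL$ and $L_\pm=L\pm c_0\ln\kappa$. Every $(g,\rho)$-network satisfies

$$\dot C\le\sup_{u>0}\frac{G(u,L_+)}u+\frac{c_0}\kappa. \tag{14}$$

If the network is complete and $L_-\ge0$, then

$$\dot C\ge\sup_{u>0}\frac{G(u,L_-)-6}u-\frac{c_0}\kappa. \tag{15}$$

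*Proof:* The function $G$ is non-decreasing and 1-Lipschitz in $\ell$, and $G(u,\ell)\le u$. For $\ell\ge0$, its definition gives

$$-N\ln(1+u)\le G(u,\ell)-uE\max_jg_j\xi_j\le\ell. \tag{16}$$

In particular, the supremum $\Psi$ in (14) lies in $[0,1]$.

*Upper bound.* Apply Lemma 2 with $\Omega=\{0\}$, $\delta=1/\kappa$ and $\epsilon=\delta^2/(N^3\rho)$. Take $v_i=ig$ and $\alpha_i=1/(i(i+1))$ for $i\ge1$. Then $\ln(1/p)=L+O(\ln\kappa)$ and $2p\le\delta^2$.

For $i=\lceil u\rceil$ we have $\lambda_{ig,j}\ge\lambda_j-g_j$ pointwise, so $\Lambda^-_{ig}\ge\Lambda^--1$. Keeping either the term $1-p$ or the $i$th term of $\psi$ yields

$$\Lambda-\ln\psi\le\min\Big\{\Lambda+2p,\ \ln\frac1p+2\ln(u+2)+1+\max_j\lambda_j\Big\}.$$

Since $2\ln(u+2)\le2\ln(2\kappa)+\delta u$, a large enough $c_0$ gives

$$\phi(ug)\le G(u,L_+)+\delta u+\delta^2.$$

This is at most $(\Psi+2\delta)u$ for $u\ge\delta$. For $u<\delta$ we have $D(u)\le\delta u$. Thus (7) holds with $\eta_0=\Psi+2\delta$, and (8) gives $\dot C\le\Psi+O(\delta)$.

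*Lower bound.* Only $u\ge6$ matters. By (16), replacing any $u>\kappa^3$ by $\kappa^3$ lowers the ratio in (15) by at most $O(1/\kappa)$. It therefore suffices to achieve that ratio for $6\le u\le\kappa^3$. We combine multilevel-coded pulse-position modulation [16], [17] with an interactive decoder.

*The scheme.* Let $B=\lceil2u^2\rceil$. The source sends many frames of $2^B$ slots, each containing one pulse of energy $u$. The pulse position has binary digits $b_B,\dots,b_1$. Across the frames, the digits of each level form a codeword of a separate binary code. The other nodes listen, and afterwards transmit one at a time.

For each slot, node $j$ rounds $\min\{\lambda_j,B+u\}$ down to a multiple $\hat\lambda_j$ of $1/N$. The levels are decoded in the order $k=B,\dots,1$. At level $k$, the digits already decoded identify a block of $2^k$ slots in each frame, and $b_k$ selects one half of it. The nodes proceed as follows:

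1) Each node $j$ broadcasts the slots of the block in which $\hat\lambda_j\ge k\ln2-L_-$. These slots are *flagged*.
2) Every node sends the destination its $\hat\lambda_j$ for all flagged slots.
3) The destination computes $\hat X_k=2^{-k}\exp(\sum_j\hat\lambda_j)$ for each flagged slot. It assigns the weight $\omega=\hat X_k$ to flagged slots with $\hat X_k\ge1$, and $\omega=0$ to all other slots. For $b=0,1$, it sets $Z_b$ equal to one plus the total weight in half $b$.
4) The destination decodes the level from the pairs $(Z_0,Z_1)$ of all frames and broadcasts the digits.

*Energy of the cooperation.* By Markov's inequality, a node flags on average at most $1+e^{L_-}$ slots per frame and level. An index takes $B$ bits, and $\hat\lambda_j$ has $O(NB)$ possible values. Since $N\le\kappa$ and $B=O(\kappa^6)$, each node sends on average at most $\kappa^{O(1)}e^{L_-}$ nats per frame. For large $c_0$, this is less than $\rho u$, the limit that energy $u$ can carry over a link of gain $\rho$.

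By the law of large numbers, each of the finitely many messages can be given a fixed length slightly above its mean, with vanishing overflow probability. Single-link codes then deliver all messages reliably. They use energy at most $u$ per frame at each node, and a number of slots proportional to the number of frames.

*Rate.* Given correct earlier levels, the channel from $b_k$ to $(Z_0,Z_1)$ is memoryless across frames. By symmetry it does not depend on the other digits. With a uniform input, its mutual information satisfies

$$I_k\ge E\ln\frac{2Z_{b_k}}{Z_0+Z_1}.$$

Let $\omega^*$ be the weight of the slot containing the pulse. Then $Z_{b_k}\ge1+\omega^*$ and $Z_0+Z_1\le(Z_{b_k}+1)\prod(1+\omega/2)$, where the product runs over the wrong half. Hence

$$I_k\ge E\ln\frac{2(1+\omega^*)}{2+\omega^*}-2^{k-1}E_0\ln(1+\omega/2). \tag{17}$$

In the pulse slot, put $\hat G=\min\{\sum_j\hat\lambda_j,\ L_-+\max_j\hat\lambda_j\}$. The first logarithm in (17) is non-negative, and it is at least $\ln2-1/\hat X_k$ when $k\ln2\le\hat G$. Over these $k$, the terms $1/\hat X_k$ sum to at most $2$.

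For the second term, put $X_k=2^{-k}e^\Lambda\ge\hat X_k$. The inequality $\ln(1+x)\le\sqrt x$ and a change of measure give

$$2^{k-1}E_0\ln(1+\omega/2)\le E_{ug}\big[(8X_k)^{-1/2}\,1\{X_k\ge1\}\big].$$

The sum over $k$ is at most $8^{-1/2}/(1-2^{-1/2})<1.21$. As $\ln2+2+1.21<4$,

$$\sum_kI_k\ge E\min\{\hat G,B\ln2\}-4.$$

If no $\lambda_j$ exceeds $B+u$, then $\hat G\ge\min\{\Lambda,L_-+\max_j\lambda_j\}-1$. Otherwise $\hat G\ge B-1$, because $\lambda_j\ge-g_ju$ for every $j$. Finally, $B\ln2\ge u^2$, and by convexity

$$E_{ug}(\Lambda-u^2)_+\le u\sum_jg_jE(\xi_j-u)_+=ue^{-u}\le1.$$

Therefore $\sum_kI_k\ge G(u,L_-)-6$, which proves (15). ■

When many nodes share the source's signal, Theorem 1 takes an explicit form. For $\ell>0$, let $u_\ell$ solve $D(u_\ell)=\ell$, and put

$$\Phi(\ell)=\frac\ell{u_\ell}=1-\sum_j\frac{\ln(1+g_ju_\ell)}{u_\ell}.$$

*Corollary 1:* For $N\ge2$ and $L\ge1$, every complete $(g,\rho)$-network satisfies

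$$\dot C=\Phi(L)+O\big(\|g\|\sqrt{\ln(NL)}\big). \tag{18}$$

The upper bound in (18) holds for every $(g,\rho)$-network.

*Proof:* Since $D(u)/u$ is increasing, $\Phi(\ell)=\sup_u\min\{D(u),\ell\}/u$. Hence $\Phi$ is increasing and subadditive, and (4) gives

$$\Phi(\ell)\le\|g\|\sqrt{\ell/2}. \tag{19}$$

Moreover,

$$\big|G(u,\ell)-\min\{D(u),\ell\}\big|\le2u\|g\|.$$

The upper estimate follows from (4). For the lower estimate, replace $\max_j\lambda_j$ by $\lambda_1$, whose mean is non-negative, and note that $\Lambda$ and $\lambda_1$ have standard deviations at most $u\|g\|$.

Since $1/\kappa\le\|g\|$, (14) gives $\dot C\le\Phi(L)+\Phi(c_0\ln\kappa)+O(\|g\|)$. If $L_-\ge1$, use (15) with $u=u_{L_-}\ge\sqrt2/\|g\|$ to obtain $\dot C\ge\Phi(L)-\Phi(c_0\ln\kappa)-O(\|g\|)$. Then (19) yields (18). If $L_-<1$, then $\Phi(L)=O(\|g\|\sqrt{\ln\kappa})$ by (19), and the lower bound is trivial. ■

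### *B. Energy efficiency and non-coherence penalty*

With receiver CSI, rare pulses are unnecessary, and a standard compress-and-forward scheme approaches the cut-set bound uniformly in $N$.

*Lemma 3:* Every complete $(g,\rho)$-network with $\rho\ge18$ satisfies

$$\dot C_{\rm coh}\ge1-\frac{5\ln\rho}\rho. \tag{20}$$

*Proof:* Let $u=(\ln\rho)/\rho\le1/5$. The source sends $b\sqrt u$, using a random code with equiprobable $b=\pm1$. Node $j$ rounds $\mathrm{Re}(h_{0j}^*r_j)$ randomly and without bias to an adjacent multiple $J_j\sqrt u$ of $\sqrt u$.

The integer $J_j$ has $EJ_j^2\le9/4+1/(2u)$. Its entropy is therefore at most

$$\tfrac12\ln\big(2\pi e(EJ_j^2+\tfrac1{12})\big)\le\tfrac12\ln(2\pi e/u)<\ln\rho=\rho u.$$

Each node can thus convey its $J_j$ to the destination with energy $u$ per source symbol. The statistic $U=\sum_j\sqrt{g_ju}\,J_j$ has $E[bU]=\sqrt u$ and $EU^2\le1/2+9u/4$. By the Pinsker and Cauchy–Schwarz inequalities,

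$$I(b;U)\ge\tfrac12E\big[E[b|U]^2\big]\ge\frac{(E[bU])^2}{2EU^2}\ge u(1-5u).$$

Dividing by $u$ gives (20). ■

*Theorem 2:* Consider complete $(g,\rho)$-networks.

1) Let $g_j=1/N$ and $N\to\infty$. If $L/N\to\beta\in(0,\infty)$, then

$$\dot C\to1-\frac{\ln(1+x^2)}{x^2},\qquad\text{where } x^2-\ln(1+x^2)=\beta. \tag{21}$$

If $L/N\to0$ and $L/\ln N\to\infty$, then $\dot C\sim\sqrt{L/(2N)}$. In both cases $\dot C_{\rm coh}\to1$.

2) There is an absolute $c>0$ such that, for $g_j=1/N$ and $40\le\rho\le N$,

$$\dot C_{\rm coh}/\dot C\ge c\sqrt{N/\ln N}.$$

3) Fix $N$ and a vector $g$ with $N_+\ge2$ positive entries. Let

$$\theta=\max_A\frac{|A|-1}{\sum_{j\in A}1/g_j},$$

where $A$ ranges over the non-empty sets of nodes with $g_j>0$. As $\rho\to\infty$,

$$1-\dot C\sim\dot C_{\rm coh}-\dot C\sim N_+\theta\,\frac{(\ln\ln\rho)^2}{\ln\rho}. \tag{22}$$

Moreover, every $(g,\rho)$-network with $N_+\ge2$, complete or not, has $\dot C<1$.

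*Proof:* For equal gains, $u_L=Nx^2$ with $d(x^2)=L/N$, and $\Phi(L)=d(x^2)/x^2$. If $L/N\to0$, then $\Phi(L)\sim\sqrt{L/(2N)}$. Parts 1 and 2 now follow from (18)–(20), since $\|g\|=N^{-1/2}$.

For part 3, let $V=\min_k\sum_{j\ne k}g_j\xi_j$ and $A_\tau=\{j:g_j\xi_j>\tau\}$. Then

$$V=\int_0^\infty(|A_\tau|-1)_+\,d\tau\le\theta\int_0^\infty\sum_{j\in A_\tau}\frac1{g_j}\,d\tau\le\theta\sum_j\xi_j.$$

If $A$ attains $\theta$, then $V>z$ whenever $g_j\xi_j>z/(|A|-1)$ for all $j\in A$. This event has probability $e^{-z/\theta}$. The two estimates show that

$$\bar V(z):=E(V-z)_+=e^{-(1+o(1))z/\theta}\qquad(z\to\infty).$$

Under $P_{ug}$ we have $uV-N\ln(1+u)\le\Lambda^-\le uV$. Also $L_\pm\sim L$, and by (13)

$$1-\frac{G(u,L_\pm)}u=\sum_j\frac{\ln(1+g_ju)}u+\frac{E_{ug}(\Lambda^--L_\pm)_+}u. \tag{23}$$

Fix $0<\varepsilon<1$ and put $u_\pm=(1\pm\varepsilon)L/(\theta\ln L)$. The first term of (23) decreases in $u$. At $u_\pm$ it is asymptotic to $N_+\theta(\ln L)^2/((1\pm\varepsilon)L)$.

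For achievability, use (15) at $u_-$. The second term of (23) is at most $\bar V(L_-/u_-)=o(1/L)$. The terms $6/u_-$ and $c_0/\kappa$ are $o((\ln L)^2/L)$.

For the converse, use (14). If $u\le u_+$, the first term of (23) is at least its value at $u_+$. If $u\ge u_+$, the second term is at least

$$\bar V\Big(\frac{L_++N\ln(1+u_+)}{u_+}\Big)=L^{-1/(1+\varepsilon)+o(1)},$$

which is much larger than $(\ln L)^2/L$. Letting $\varepsilon\to0$ and using (20) proves (22).

The converse did not use completeness. Any $(g,\rho)$-network is also a $(g,\rho')$-network for every $\rho'>\rho$, so taking $\rho'$ large gives $\dot C<1$. ■

### *C. Upper and lower bounds for an arbitrary cut*

We now allow arbitrary gains and any number of transmitters on the source side. For a cut $\Omega$, define

$$S=\sum_{k\in\Omega}\|\gamma_k\|=\sum_{k\in\Omega}\Big(\sum_{j\notin\Omega}\gamma_{kj}^2\Big)^{1/2}.$$

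This quantity can be smaller than the cut-set value $\Gamma$ by a factor of $\sqrt N$.

*Theorem 3:* Let $S>0$ and $\rho\ge1$, and suppose that $\gamma_{jk}\le\rho S$ for all $j\notin\Omega$ and all $k$. Then

$$\dot C\le40\,S\sqrt{\ln(N\rho)}. \tag{24}$$

Suppose also that every link with both ends on the same side of the cut has gain $\rho S$, and that $\rho\ge N^{c_1}$ for a suitable absolute constant $c_1$. Then $\dot C\ge S/10$.

*Proof:* Scaling all gains scales $\dot C$ by the same factor, so assume $S=1$. Nodes with $\gamma_k=0$ are omitted from the sums below.

*Upper bound.* Put $\ell=\ln(N\rho)\ge\ln2$. Apply Lemma 2 with $\delta=1/2$ and $\epsilon=1/(N^3\rho)$, so that $\ln(1/p)\le7\ell$. Let $e_k=\gamma_k/\|\gamma_k\|$. For each vector $i=(i_k)_{k\in\Omega}$ of non-negative integers, take

$$v_i=\sqrt\ell\sum_ki_ke_k,\qquad\alpha_i=\prod_k\frac N{(N+1)^{i_k+1}}.$$

Then $\ln(1/\alpha_i)\le1+2\ell\sum_ki_k$.

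Write $t=\sum_kx_ke_k$ with $x_k=u_k\|\gamma_k\|$, and let $x=\sum_kx_k\ge\|t\|$. If $x\le\sqrt\ell$, then $D(t)\le x\sqrt\ell/2$. Suppose that $x>\sqrt\ell$. For every vector $v\ge0$,

$$E_t[\Lambda_t-\Lambda_v]=\sum_jd\Big(\frac{t_j-v_j}{1+v_j}\Big)\le\frac{\|t-v\|^2}2,$$

because $d(z)\le z^2/(2\min\{1,1+z\})$. Also $\lambda_{v,j}\le\max\{t_j,v_j\}\xi_j$ under $P_t$. Keeping one term of $\psi$ and using (4), we get, for every $i$,

$$\phi(t)\le\ln\frac1{p\alpha_i}+\frac{\|t-v_i\|^2}2+\sqrt2\,\big(x+\|t-v_i\|\big).$$

Following Maurey's empirical method [18], choose $i$ by rounding each $x_k/\sqrt\ell$ independently and without bias to an adjacent integer. Then $E\sum_ki_k=x/\sqrt\ell$ and $E\|t-v_i\|^2\le x\sqrt\ell\le x^2$. Averaging gives

$$\phi(t)\le7\ell+1+\tfrac52x\sqrt\ell+3x\le15x\sqrt\ell.$$

Thus (7) holds with $\eta_k=15\sqrt\ell\,\|\gamma_k\|$. Since $\Gamma\le\sqrt N$ and $\epsilon\le N^{-3}\le1/8$, (8) gives $\frac78\dot C\le30\sqrt\ell+2.4$, which implies (24).

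*Lower bound.* We first show that a complete $(g,\rho')$-network with at most $N$ receivers has slope at least $\|g\|/5$, provided $\rho'$ exceeds a sufficiently large absolute power of $N$. For one receiver this is immediate. Otherwise take $u=100/\|g\|$. Since $D$ is convex and $d(z)\ge0.3z^2$ on $[0,1]$,

$$D(u)\ge100\,D(1/\|g\|)\ge30.$$

The variable $\sum_{j\ne1}\lambda_j\ge\Lambda^-$ has mean between $0$ and $5000$ and variance at most $10^4$. Hence $E_{ug}(\Lambda^--L_-)_+\le1$ once $L_-$ exceeds an absolute constant. For $\rho'$ as stated, this holds and $c_0/\kappa\le0.03\|g\|$. Then (15) gives a slope of at least $\|g\|/5$.

Now let node $0$ use half of its energy to distribute independent parts of the message to the nodes of $\Omega$. Each $k\in\Omega$ uses half of its energy to send its part with the scheme above, in separate slots. The receivers spend a fraction $1/N$ of their energy on each $k$. Since $\sum_{j\notin\Omega}\gamma_{kj}\le\sqrt N$, they can realize the normalized relay gain $\rho'=\rho N^{-3/2}$. For large $c_1$, node $k$ therefore contributes at least $\|\gamma_k\|/10$ to the slope. ■

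## V. NUMERICAL RESULTS AND DISCUSSION

The table evaluates (21) for complete networks with equal source gains. Its entries are limits as $N\to\infty$, and the coherent slope tends to one in every column. The constants in the finite-$N$ error terms have not been optimized.

| Pulse SNR per node, $x^2$ | 0.25 | 1 | 3 | 10 | 40 |
|---|---|---|---|---|---|
| $\beta=(\ln\rho)/N$ | 0.027 | 0.307 | 1.61 | 7.60 | 36.3 |
| Non-coherent slope | 0.107 | 0.307 | 0.538 | 0.760 | 0.907 |

With CSI, half of the cut-set value is reached at $\rho=40$, whatever the number of nodes. Without CSI, it requires $\beta\approx1.256$. The ratio $\rho$ must then grow by about 5.5 dB for every additional node.

The penalty in (21) is the function $\ln(1+x_1^2)/x_1^2$ of [1]. On a single link, more bandwidth permits a larger $x_1$ and the penalty vanishes. In a network, the useful pulse height is set by the energy available for cooperation, so the penalty survives at infinite bandwidth.

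This answers the question of [7] about virtual multiple-antenna gains for memoryless Rayleigh fading. Once two nodes hear the source, the full receive array gain is unattainable with finite relay gains, even with interaction and feedback. Among $N$ equally placed nodes, links of polynomial strength give at most $O(\sqrt{N\ln N})$ times the slope of one node. Our bounds do not give the exact leading constant in that polynomial regime, and they do not cover fading with memory.

## VI. CONCLUSION

We have shown that the first-order equivalence of coherent and non-coherent communication at low SNR fails in memoryless Rayleigh networks, by a factor that is unbounded in the number of nodes. The converse covers all relaying strategies and yields a cut bound in which the receivers' gains add in quadrature, up to a logarithmic factor. For complete networks, an interactive pulse-position scheme meets the converse asymptotically. This determines the limiting slope for many equally placed nodes with strong links, and the leading term of the penalty for a fixed number of nodes as the relay gain grows.
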